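\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\En}{\mathcal E}
\newcommand{\Er}{\mathcal E_{\rm rand}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hrho}{\widehat\rho}

\title{The Minimum Energy of Sliced Distribution Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sliced controller steers a probability law on $\R^n$ by rearranging one linear projection at a time. We study how much control energy this restriction costs in comparison with optimal transport. For the single integrator with freely chosen directions, the least energy of exact steering is the square of a transport distance given by the nuclear norm of the displacement. It lies between $W_2^2$ and $nW_2^2$, and for laws with bounded support it is approached with polynomially many slices. For uniformly random directions, the answer depends on the dimension. In the plane it is exactly $2W_2^2$. For $n\ge8$, no multiple of $W_2^2$ bounds it: every singular target, however close to the initial density, requires a fixed positive energy. Finally, for controllable linear systems with analytic coefficients and $r$ chosen directions per step, the least energy is an optimal transport cost minimized over a convex set of Gramians. Slicing is free for all endpoint laws if and only if $r$ is at least the number of independent inputs. In particular, it is free for every such system with a single input.
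\end{abstract}

\noindent\textbf{Keywords:} Optimal transport, slice matching, distribution steering, minimum-energy control, linear dynamical systems

\section{Introduction}\label{sec:intro}

The formula of Benamou and Brenier \cite{BB00} identifies the squared Wasserstein distance with the least energy needed to steer one law to another. A similar formula holds for controllable linear systems \cite{CGP17}. In both cases the feedback may be an arbitrary function of the state.

Ito and Dong \cite{ID26} proposed a much simpler kind of feedback. At each sampling instant, their iterative controller reads one projection of the state and moves it by a one-dimensional optimal transport map. They prove that the average of this controller over random directions reaches Gaussian targets under a nondegeneracy condition, and they express the energy of the averaged flow through the sliced Wasserstein distance. The energy of the controller that actually uses one slice at a time is not determined there. For underactuated systems, they caution that it may be unbounded as the sampling period decreases.

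This raises a basic question: how much energy does slicing cost? We allow each step to use any one-dimensional optimal transport map and minimize over these choices. Our lower bounds therefore apply to the iterative controller of \cite{ID26} with any step sizes in $[0,1]$, while our upper bounds show what can be achieved by changing its maps and directions.

We first consider the single integrator. Theorem~\ref{thm:single} gives the least energy for freely chosen directions and bounds the number of slices needed to approach it. The target is arbitrary and is reached exactly. Theorem~\ref{thm:random} treats uniformly random directions. They cost exactly a factor of two in the plane, but an unbounded factor when $n\ge8$. Thus the selection of directions, proposed as future work in \cite{ID26}, is necessary for any energy guarantee relative to optimal transport in high dimension. Theorem~\ref{thm:general} gives the least energy for general linear systems. By Corollary~\ref{cor:price}, the loss is governed by the number of inputs, regardless of the number of states.

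One mechanism underlies these results. A projection cannot distinguish the particles of a density, but it can distinguish finitely many small clusters. With chosen directions, clusters can be formed at negligible cost. With random directions, the smoothing property of the Radon transform prevents this in high dimension.

Iterated slice matching goes back to \cite{PKD07}. Its convergence and that of its averaged flow are studied in \cite{CS25,LMW23,TBN26}, and the averaged flow can fail to converge even for smooth positive densities \cite{CS26}. Compositions of rotations and coordinatewise monotone maps are universal approximators \cite{MSSE20}, and lower bounds on their depth under random rotations are given in \cite{DKR23}. These works do not determine the least energy. The length metric of the sliced Wasserstein distance, whose analysis also rests on Radon smoothing \cite{PS25}, is a different quantity. It measures the motion seen by the projections and is smaller than $W_2$.

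Several of our tools have precedents. Compressing a density into clusters and then moving them is used for neural ODEs in \cite{RZ23}. Lemma~\ref{lem:exact}, which serves to remove small terminal errors, combines digit interleaving as in Kolmogorov's superposition theorem \cite{Kol57} with matching along a space-filling curve \cite{BJGR19}. A related lattice encoding appears in \cite{KMR21}. Static transport costs that depend on the spectrum of the displacement matrix, or on an optimized Mahalanobis metric, appear in \cite{PC19,JSMG25}.

Section~\ref{sec:prelim} formulates the problem. Sections~\ref{sec:single} and~\ref{sec:random} treat the single integrator with chosen and with random directions, and Section~\ref{sec:general} treats general systems. The longer constructions are given in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Optimal transport over linear dynamics}

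Throughout, $n\ge2$, the laws $\rho_0,\rho_1$ on $\R^n$ have finite second moments, and $\rho_0$ has a density. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for an $L^2$ norm, $\Ball(a,\eta)$ for a closed ball, and $\sigma$ for the uniform law on the unit sphere. The image of a measure $\nu$ under $x\mapsto\theta^\top x$ is $\nu_\theta$, and $\one=(1,\dots,1)^\top$.

Consider $\dot x=A(t)x+B(t)u$ on $[0,1]$, with $u\in\R^m$ and transition matrix $\Phi$.

\begin{assumption}\label{ass:system}
The matrices $A$ and $B$ are real analytic on $[0,1]$, and the Gramian $G_{10}=\int_0^1\Phi(1,t)B(t)B(t)^\top\Phi(1,t)^\top\dd t$ is positive definite.
\end{assumption}

Every controllable time-invariant system satisfies this assumption. As in \cite{CGP17,ID26}, we use the state $z=G_{10}^{-1/2}\Phi(1,t)x$, for which
\[
\dot z=C_tu,\qquad C_t=G_{10}^{-1/2}\Phi(1,t)B(t),\qquad \int_0^1C_tC_t^\top\dd t=I.
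\]
By analyticity, the integral of $C_tC_t^\top$ over any nondegenerate interval is positive definite. Let $\hrho_0,\hrho_1$ be the endpoint laws in these coordinates. For $G\succ0$, set
\[
W_G^2(\hrho_0,\hrho_1)=\min_{X\sim\hrho_0,\,Y\sim\hrho_1}\E\big[(Y-X)^\top G^{-1}(Y-X)\big],
\]
so that $W_I=W_2$. The energy of a control is $\E\int_0^1|u|^2\dd t$. Its minimum over unrestricted feedback laws is $W_2^2(\hrho_0,\hrho_1)$ \cite{CGP17}.

\subsection{Sliced schemes}

\begin{definition}[\bf Slice map]
For $1\le r\le n$, an $r$-slice map has the form
\[
\Xi(z)=z+\sum_{l=1}^r\big(\tau_l(\theta_l^\top z)-\theta_l^\top z\big)\theta_l ,
\]
where the $\theta_l$ are orthonormal and the profiles $\tau_l$ are nondecreasing. A profile need only be finite on an interval carrying the projected law to which it is applied. The length of $\Xi$ at a law $\rho$ is $\|\Xi-{\rm Id}\|_{L^2(\rho)}$.
\end{definition}

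The nondecreasing maps are the one-dimensional optimal transport maps. A $1$-slice map is also an $r$-slice map, with the remaining profiles equal to the identity.

\begin{definition}[\bf Sliced scheme]
An $r$-sliced scheme consists of a partition $0=t_0<\dots<t_N=1$ and $r$-slice maps $\Xi_0,\dots,\Xi_{N-1}$. On $[t_k,t_{k+1})$ it applies the input
\begin{equation}\label{eq:input}
u(t)=C_t^\top\mathcal G_k^{-1}\big(\Xi_k(z(t_k))-z(t_k)\big),\qquad
\mathcal G_k=\int_{t_k}^{t_{k+1}}C_sC_s^\top\dd s .
\end{equation}
\end{definition}

This is the realization used in \cite[Algorithm~1]{ID26}. Among all inputs that give $z(t_{k+1})=\Xi_k(z(t_k))$, it has the least energy. For the single integrator $\dot x=u$, we have $z=x$, and steps of lengths $\ell_k$ have energy $\sum_k\ell_k^2/(t_{k+1}-t_k)$. After steps of length zero are deleted, the best partition gives $(\sum_k\ell_k)^2$.

\begin{definition}[\bf Randomized scheme]
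A randomized scheme is a $1$-sliced scheme for the single integrator with $t_k=k/N$, whose directions $\theta_0,\dots,\theta_{N-1}$ are i.i.d.\ with law $\sigma$ and independent of $x(0)$. The $k$th profile may depend measurably on $\theta_0,\dots,\theta_k$. Its terminal law $\rho^N$ is the law of $x(1)$ given the directions, and its energy is averaged over the directions.
\end{definition}

The randomized controller of \cite{ID26} uses the profile $(1-\gamma_k)\,{\rm Id}+\gamma_k\mathcal T_k$, where $\mathcal T_k$ is the monotone map to the projected target. It is a randomized scheme whenever $\gamma_k\in[0,1]$, which includes the remaining-horizon choice $\gamma_k=1/(N-k)$.

\subsection{Problem formulation}

Let $\En_r(\rho_0,\rho_1)$ be the infimum of the energy over $r$-sliced schemes that steer $\rho_0$ exactly to $\rho_1$. For random directions we ask only for asymptotic steering. Let $\Er(\rho_0,\rho_1)$ be the infimum of the lower limit of the energy over sequences of randomized schemes with $N\to\infty$ and $\E W_2^2(\rho^N,\rho_1)\to0$.

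\begin{problem}
Determine $\En_r$ and $\Er$, and compare them with the energy of unrestricted feedback.
\end{problem}

\section{Minimum Energy for the Single Integrator}\label{sec:single}

\subsection{Reduction to finitely many particles}

We begin with a reduction that does not depend on the dynamics.

\begin{definition}[\bf Order-preserving step]
A move of finitely many points $z_i$ to $z_i'=z_i+d_i$ is an order-preserving $r$-step if the $d_i$ lie in the span of orthonormal vectors $\theta_1,\dots,\theta_r$ and, for all $l$ and $i\ne j$, one of the following holds:
\[
\theta_l^\top d_i=\theta_l^\top d_j,\qquad\text{or}\qquad
\theta_l^\top(z_i-z_j)\cdot\theta_l^\top(z_i'-z_j')>0 .
\]
\end{definition}

For fixed displacements, this condition is open in the starting points.

Let $(X,Y)$ be a coupling of $\hrho_0$ and $\hrho_1$. A quantizer is a nondecreasing function $q:\R\to\R$ with finitely many values, applied to vectors coordinatewise. Let $(a_i,b_i)$, $1\le i\le M$, be the values of $(q(X),q(Y))$, with probabilities $p_i>0$. The error
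\[
e(q)=\sum_{l=1}^n\big(\|X_l-q(X_l)\|_2+\|Y_l-q(Y_l)\|_2\big)
\]
can be made arbitrarily small by rounding to a fine lattice and truncating.

\begin{lemma}[\bf Reduction]\label{lem:reduction}
For all sufficiently small $\eta>0$, the following holds. Suppose that $K$ order-preserving $r$-steps lead from points $z_i\in\Ball(a_i,\eta/2)$ to points $z_i'\in\Ball(b_i,\eta/2)$. Then $\hrho_0$ is carried exactly to $\hrho_1$ by the following maps, in this order:
\begin{enumerate}
\item $4n+2$ maps with one slice each;
\item $K$ maps with $r$ slices each, under which a portion of mass $p_i$ undergoes the displacements of the $i$th point;
\item $4n+2$ maps with one slice each.
\end{enumerate}
The first and third groups have total length at most $e(q)+c_n\eta$, where $c_n$ depends only on $n$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

\subsection{Energy formula and number of slices}

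For a random vector $V$, write $\Sigma_V=\E[VV^\top]$, and define
\[
W_*(\rho_0,\rho_1)=\min_{X\sim\rho_0,\,Y\sim\rho_1}\tr\big(\Sigma_{Y-X}^{1/2}\big).
\]
The minimum exists because $\Sigma_{Y-X}$ is continuous on the weakly compact set of couplings. Comparing the $\ell^1$ and $\ell^2$ norms of the eigenvalues of $\Sigma_{Y-X}^{1/2}$ gives $W_2\le W_*\le\sqrt n\,W_2$.

\begin{theorem}[\bf Sliced Benamou--Brenier formula]\label{thm:single}
For the single integrator,
\[
\En_1(\rho_0,\rho_1)=W_*^2(\rho_0,\rho_1).
\]
If both laws are supported in one set of diameter $D$, then for every integer $L\ge1$ there is an exact $1$-sliced scheme with at most $20nL^2$ steps and energy at most $(W_*+3nD/L)^2$.
\end{theorem}

Thus $O(n^3D^2/\varepsilon^2)$ slices give energy at most $(W_*+\varepsilon)^2$ for $\varepsilon\le D$, with no further regularity of the laws.

\begin{proof}
\emph{Lower bound.} The total displacement of a scheme is $V=\sum_kf_k\theta_k$, where $f_k$ is a scalar random variable and $\|f_k\|_2=\ell_k$. Let $U=(\Sigma_V^{1/2})^\dagger V$. Then $\Sigma_U\preceq I$, and hence
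\[
\tr(\Sigma_V^{1/2})=\E[U^\top V]=\sum_k\E[f_k\,\theta_k^\top U]\le\sum_k\ell_k .
\]

\emph{Upper bound.} Take a coupling that attains $W_*$, and rotate the coordinates so that $\Sigma_{Y-X}$ is diagonal. Then $W_*=\sum_l\|Y_l-X_l\|_2$. Choose a quantizer with values in $\delta\mathbb Z$ and an integer $L\ge1$ such that all entries of $b_i-a_i$ lie in $[-L\delta,L\delta]$. Choose distinct numbers $0<o_i<\min\{\delta,\eta/(2\sqrt n)\}$. We move $a_i+o_i\one$ to $b_i+o_i\one$, one coordinate at a time.

When the turn of coordinate $l$ comes, the points are $c_i+o_i\one$ with $c_i\in\delta\mathbb Z^n$, so every coordinate separates them. Write $(b_i-a_i)_l=v_i\delta$, fix $l'\ne l$, and consider first the motion
\[
y_i(t)=c_i+o_i(\one-e_l)+tv_i\delta e_l,\qquad t\in[0,1].
\]
Two points with $v_i\ne v_j$ can have the same $l$th coordinate only when $t$ is a fraction with denominator at most $2L$. There are at most $2L^2+1$ such fractions in $[0,1]$, including $0$ and $1$. Surround each by a short window.

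Between consecutive windows, the motion is one order-preserving step along $e_l$. At each of the fractions, the points have distinct projections on ${\rm span}(e_l,e_{l'})$. This plane therefore has an orthonormal basis each of whose vectors separates them. If the window is short enough, its displacement is achieved by two order-preserving steps along these vectors, which increases its length by a factor of at most $\sqrt2$. We have used at most $6L^2+2$ steps. With the masses $p_i$, their total length is arbitrarily close to $\|q(Y_l)-q(X_l)\|_2$.

By openness, the same displacements are order-preserving when started from $y_i(0)+\lambda o_ie_l$ for some small $\lambda>0$. We shrink the offsets in coordinate $l$ from $o_i$ to $\lambda o_i$, perform the steps, and restore the offsets. The two additional steps preserve the lexicographic order of lattice value and offset, and each has length at most $\eta$.

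Lemma~\ref{lem:reduction} now gives an exact scheme with at most $n(6L^2+4)+8n+4\le20nL^2$ steps. Its total length exceeds $W_*+2e(q)$ by at most an arbitrarily small amount. Letting $e(q)\to0$ proves the formula. In the bounded case, take $\delta=D/L$ and round to the nearest point of $\delta\mathbb Z$, with ties rounded up. The entries of $b_i-a_i$ then lie in $[-L\delta,L\delta]$, and $e(q)\le nD/L$.
\end{proof}

\begin{remark}[\bf Extreme cases]\label{rem:extreme}
For a translation, $W_*=W_2$. For $\rho_0=\mathcal N(0,I)$ and $\rho_1=\mathcal N(0,4I)$, the triangle inequality gives $\|\theta^\top(Y-X)\|_2\ge1$ for every coupling and unit vector $\theta$. Thus $\Sigma_{Y-X}\succeq I$, with equality for $Y=2X$, and $\En_1=nW_2^2$.
\end{remark}

\section{Minimum Energy of Randomized Sliced Controllers}\label{sec:random}

For random directions, one might expect the energy $nW_2^2$, since a particle can follow a velocity $v$ on average by using the input $n\theta\theta^\top v$. This is correct in the plane and false in high dimension.

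\begin{theorem}[\bf Random directions]\label{thm:random}
For the single integrator, the following hold.
\begin{enumerate}
\item In every dimension, $\Er(\rho_0,\rho_1)\ge nW_2^2(\rho_0,\rho_1)$.
\item If $n=2$, then $\Er(\rho_0,\rho_1)=2W_2^2(\rho_0,\rho_1)$.
\item If $n\ge8$, there is $c>0$, depending only on $\rho_0$, such that $\Er(\rho_0,\rho_1)\ge c$ whenever $\rho_1$ gives mass at least $1-c$ to a compact set of volume at most $c$.
\end{enumerate}
\end{theorem}

The third statement covers all singular targets, including empirical measures, and also smooth targets concentrated near finitely many points. Such targets can be arbitrarily close to $\rho_0$. Hence, for $n\ge8$ and every density $\rho_0$,
\[
\sup_{\rho_1\ne\rho_0}\frac{\En_1(\rho_0,\rho_1)}{W_2^2(\rho_0,\rho_1)}\le n,
\qquad
\sup_{\rho_1\ne\rho_0}\frac{\Er(\rho_0,\rho_1)}{W_2^2(\rho_0,\rho_1)}=\infty .
\]

To prove it, we introduce a functional that measures how much mass is spread out at the scale $N^{-1/2}$. We then show that a random slice can reduce this functional only by spending energy.

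\subsection{Estimates for the lower bound}

In this subsection, $n\ge8$, and
\[
h=1/N,\qquad \delta=\sqrt h,\qquad \ell=\delta^4 .
\]
Fix a ball on which the integral $a$ of $\min\{\rho_0,1\}$ is positive. Fix $\chi\in C_c^\infty(\R^n;[0,1])$ equal to one on that ball. Let $k$ on $\R^n$ and $\kappa$ on $\R$ be smooth even probability densities that are positive exactly on the open unit ball. Write $k_\delta=\delta^{-n}k(\cdot/\delta)$ and $\kappa_\delta=\delta^{-1}\kappa(\cdot/\delta)$. Constants implied by $\lesssim$ depend only on $n,\chi,k,\kappa$. Define
\[
J(\nu)=2\int\chi\dd\nu-\iint k_\delta(x-y)\,\nu({\rm d}x)\nu({\rm d}y),
\qquad
\Psi(\rho)=\max_{0\le\nu\le\rho}J(\nu).
\]
By weak compactness, the maximum is attained and $\Psi$ is upper semicontinuous.

Call a scalar, vector or matrix measure $\lambda$ \emph{diffuse} if it is supported within distance one of ${\rm supp}\,\chi$ and
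\[
|\lambda|(\Ball(x,\delta))\lesssim\delta^n\qquad\text{for all }x .
\]
Every maximizer $\nu$ is diffuse. Indeed, $k_\delta*\nu\le\chi$ holds $\nu$-almost everywhere, since otherwise removing a little mass would increase $J$. Consequently $\nu$ is carried by $\{\chi>0\}$, and $\nu(\Ball(x,\delta/2))\lesssim\delta^n$ for $\nu$-almost every $x$. A covering argument gives the bound for all balls.

For vector and matrix measures, $\lambda_\theta$ denotes the projection of $\theta^\top\lambda$ and of $\theta^\top\lambda\theta$, respectively. All projected measures and their mollifications below are supported in one fixed bounded interval.

\begin{lemma}[\bf Smoothness of projections]\label{lem:fourier}
If $\lambda$ is diffuse and $\delta'\in\{\delta,3\delta\}$, then
\[
\int\|\lambda_\theta*\kappa_{\delta'}\|_{H^2}^2\,\sigma({\rm d}\theta)\lesssim1,
\qquad
\int\|\lambda_\theta*\kappa_\ell-\lambda_\theta*\kappa_{\delta'}\|_2^2\,\sigma({\rm d}\theta)\lesssim\delta^4 .
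\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:fourier}.
\end{proof}

The interaction term in $J$ exerts the force $F=(\nabla k_\delta*\nu)\,\nu$, whose size per unit mass can be $1/\delta$. The next lemma shows that a random projection sees only a bounded part of it. We use the convention $0/0=0$.

\begin{lemma}[\bf Projected force]\label{lem:force}
Let $\nu\ge0$ be diffuse and carried by ${\rm supp}\,\chi$. Set $p=\nu_\theta*\kappa_\ell$ and $j=F_\theta*\kappa_\ell$. Then
\[
\iint\frac{j^2}{p}\dd s\,\sigma({\rm d}\theta)\lesssim1 .
\]
\end{lemma}

\begin{proof}
We have $|F|\lesssim\nu/\delta$. Thus $\delta F$ is diffuse and $|j|\lesssim p/\delta$. Let $S$ be the image of the matrix measure
\[
(x-y)\nabla k_\delta(x-y)^\top\,\nu({\rm d}x)\nu({\rm d}y)\dd t,\qquad t\in[0,1],
\]
under $(x,y,t)\mapsto y+t(x-y)$. Since $\nabla k_\delta$ is odd, every smooth $\zeta$ satisfies
\begin{equation}\label{eq:sym}
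2\int\zeta\dd F_\theta
=\iint\big(\zeta(\theta^\top x)-\zeta(\theta^\top y)\big)\,\theta^\top\nabla k_\delta(x-y)\,\nu({\rm d}x)\nu({\rm d}y)
=\int\zeta'\dd S_\theta .
\end{equation}
Put $\bar p=\nu_\theta*\kappa_{3\delta}$, $\bar j=F_\theta*\kappa_\delta$ and $\bar S=S_\theta*\kappa_\delta$, so that $2\bar j=-\bar S'$. The matrix in the definition of $S$ is $O(\delta^{-n})$ and vanishes for $|x-y|>\delta$. Hence $S$ is diffuse. Since $\kappa_{3\delta}\gtrsim1/\delta$ on $[-2\delta,2\delta]$, we also have $|\bar S|\le c_0\bar p$ for a constant $c_0$.

We use an inequality of Lions--Villani type \cite{LV95}. For smooth $g\ge0$ supported in the fixed interval,
\begin{equation}\label{eq:LV}
\int\frac{(g')^2}{g}\lesssim\Big(\int\frac{(g')^4}{g^2}\Big)^{1/2}\le3\|g''\|_2 .
\end{equation}
To verify it, integrate by parts to get $\int(g')^4/(g+\varepsilon)^2=3\int(g')^2g''/(g+\varepsilon)$, apply the Cauchy--Schwarz inequality, and let $\varepsilon\to0$. Apply \eqref{eq:LV} to $\bar p$ and to $g=c_0\bar p+\bar S$, which satisfies $0\le g\le2c_0\bar p$. This gives
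\[
\int\frac{\bar j^2}{\bar p}\lesssim\int\frac{(g')^2}{g}+\int\frac{(\bar p')^2}{\bar p}\lesssim\|\bar S''\|_2+\|\bar p''\|_2 ,
\]
whose average over $\theta$ is bounded by Lemma~\ref{lem:fourier}.

Finally, we claim the pointwise bound
\[
\frac{j^2}{p}\lesssim\frac{\bar j^2}{\bar p}+\delta^{-2}|p-\bar p|+\delta^{-1}|j-\bar j| .
\]
If $\bar p>2p$, use $j^2/p\lesssim p/\delta^2\le|p-\bar p|/\delta^2$. If $|j|>2|\bar j|$, use $j^2/p\lesssim|j|/\delta\le2|j-\bar j|/\delta$. Otherwise $j^2/p\le8\bar j^2/\bar p$. The last two terms have bounded integrals by Lemma~\ref{lem:fourier}, applied to $\nu$ and $\delta F$.
\end{proof}

\begin{proposition}[\bf Effect of one random slice]\label{prop:step}
Let $\rho$ be a probability measure, and let $\Xi_\theta(x)=x+hf_\theta(\theta^\top x)\theta$ be a measurable family of $1$-slice maps. Set $P^2=\iint f_\theta^2\dd\rho_\theta\,\sigma({\rm d}\theta)$. Then
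\[
\Psi(\rho)-\int\Psi\big((\Xi_\theta)_\#\rho\big)\,\sigma({\rm d}\theta)\lesssim h\,(P+P^2+\delta).
\]
\end{proposition}

\begin{proof}
Let $\nu$ attain $\Psi(\rho)$, and write $P_\theta^2=\int f_\theta^2\dd\rho_\theta$. Extend each profile by $\pm\infty$ outside its interval. Let $g_\theta$ be $f_\theta$ clipped to $[-\delta/h,\delta/h]$. The function $s+hg_\theta(s)$ is the median of three nondecreasing functions, so it is nondecreasing. Hence $g_\theta$ has variation $O(1/h)$ on any fixed bounded interval.

Let $\nu'$ be the image of $\nu$ under $x\mapsto x+hg_\theta(\theta^\top x)\theta$. Clipping affects mass at most $h^2P_\theta^2/\delta^2=hP_\theta^2$. Removing this mass from $\nu'$ leaves a submeasure of $(\Xi_\theta)_\#\rho$. Since $k\ge0$,
\[
\Psi\big((\Xi_\theta)_\#\rho\big)\ge J(\nu')-2hP_\theta^2 .
\]
The first term of $J$ changes by $O(hP_\theta)$ from $\nu$ to $\nu'$. We expand the second by Taylor's formula. By the symmetrization in \eqref{eq:sym}, the linear term is $2h\int g_\theta\dd F_\theta$. Only pairs with $|x-y|\le3\delta$ contribute to the remainder, which is at most a constant times
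\[
h^2\delta^{-n-2}\iint_{|x-y|\le3\delta}g_\theta(\theta^\top x)^2\,\nu({\rm d}x)\nu({\rm d}y)\lesssim hP_\theta^2 .
\]
It remains to show that the average of $|\int g_\theta\dd F_\theta|$ is $O(P+\delta)$.

Use $p,j,\bar p$ from Lemma~\ref{lem:force} and its proof, and set $\tilde g=((g_\theta\nu_\theta)*\kappa_\ell)/p$. Jensen's inequality gives $\int\tilde g^2p\le P_\theta^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:force}, the average of $|\int\tilde gj|$ is $O(P)$.

Let $\omega(s)$ be the oscillation of $g_\theta$ on $[s-\ell,s+\ell]$. On the fixed interval, $\|\omega\|_1\lesssim\ell/h=\delta^2$ and $\|\omega\|_\infty\le2/\delta$, so $\|\omega\|_2\lesssim\delta^{1/2}$. Therefore
\begin{align*}
\Big|\int g_\theta\dd F_\theta-\int\tilde gj\Big|
&=\Big|\iint\kappa_\ell(s-t)\big(g_\theta(t)-\tilde g(s)\big)F_\theta({\rm d}t)\dd s\Big|\\
&\lesssim\frac1\delta\int\omega p
\lesssim\delta\|\bar p\|_\infty+\delta^{-1/2}\|p-\bar p\|_2 .
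\end{align*}
By Lemma~\ref{lem:fourier} and the embedding $H^2(\R)\subset L^\infty(\R)$, the average of this bound is $O(\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

For the first statement, write the displacement as $V=h\sum_kf_k\theta_k$, and let $G_N=h\sum_k\theta_k\theta_k^\top$. Then
\[
|V|^2=h\sum_kf_k\,\theta_k^\top V\le\Big(h\sum_kf_k^2\Big)^{1/2}\|G_N\|^{1/2}|V| .
\]
Given the directions, the energy is thus at least $W_2^2(\rho_0,\rho^N)/\|G_N\|$. By the law of large numbers, this converges in probability to $nW_2^2(\rho_0,\rho_1)$, and Fatou's lemma applies. The matching upper bound for $n=2$ is proved in Appendix~\ref{app:plane}.

For the third statement, test $J$ with the density $\min\{\rho_0,1\}$ restricted to the chosen ball. This gives $\Psi(\rho_0)\ge2a-a=a$. Consider a randomized scheme with energy $\En$. Apply Proposition~\ref{prop:step} conditionally on the past directions, sum over the steps, and use the Cauchy--Schwarz inequality. We obtain
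\begin{equation}\label{eq:sum}
a-\E\Psi(\rho^N)\lesssim\sqrt{\En}+\En+\delta .
\end{equation}

Let $K$ be a compact set as in the statement. Choose $\eta>0$ so that its $2\eta$-neighborhood has volume at most $2c$, and let $O$ be its $\eta$-neighborhood. For $\delta\le\eta$, a maximizer $\nu$ for $\rho^N$ satisfies
\[
\nu(O)\lesssim\delta^{-n}\int_{O+\Ball(0,\delta)}\nu(\Ball(x,\delta))\dd x\lesssim c,
\qquad
\nu(O^c)\le\rho^N(O^c)\le c+\eta^{-2}W_2^2(\rho^N,\rho_1).
\]
Since $\Psi(\rho^N)\le2\nu(\R^n)$, we get $\limsup_N\E\Psi(\rho^N)\lesssim c$. For small $c$, this upper limit is at most $a/2$. Then \eqref{eq:sum} bounds the lower limit of the energy by a positive constant depending only on $\rho_0$. Decreasing $c$ to this constant, if necessary, completes the proof.\qed

\section{Minimum Energy for General Controllable Systems}\label{sec:general}

We return to chosen directions. At each time, the inputs \eqref{eq:input} of all particles lie in a common subspace of $\R^m$ of dimension at most $r$. Sharing time among such subspaces leads to the convex set of Gramians
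\[
\mathcal R_r=\Big\{G=\int_0^1C_tR_tC_t^\top\dd t\ \Big|\ 0\preceq R_t\preceq I_m,\ \tr R_t\le r,\ G\succ0\Big\},
\]
where $R$ is measurable. The next theorem shows that this restriction on the inputs accounts for the entire cost. Reading only projections, and moving them monotonically, costs nothing more.

\begin{theorem}[\bf General energy formula]\label{thm:general}
Under Assumption~\ref{ass:system}, for $1\le r\le n$,
\[
\En_r(\rho_0,\rho_1)=\inf_{G\in\mathcal R_r}W_G^2(\hrho_0,\hrho_1).
\]
The value is unchanged if the mesh of the partition is required to be below any given positive number.
\end{theorem}

\begin{proof}
Consider an exact scheme, and let $\Theta_k$ be the $n\times r$ matrix of directions of $\Xi_k$. On $[t_k,t_{k+1})$, let $R_t$ be the orthogonal projection onto the range of $C_t^\top\mathcal G_k^{-1}\Theta_k$. Then $R_tu=u$ and $\tr R_t\le r$. Put $G=\int_0^1C_tR_tC_t^\top\dd t$ and $V=z(1)-z(0)$. Along each trajectory and for every $\xi\in\R^n$,
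\[
2\xi^\top V=2\int_0^1(R_tC_t^\top\xi)^\top u\dd t\le\xi^\top G\xi+\int_0^1|u|^2\dd t .
\]
For $0<\varepsilon<1$, the matrix $G_\varepsilon=(1-\varepsilon)G+(\varepsilon/m)I$ belongs to $\mathcal R_r$. The choice $\xi=(1-\varepsilon)G_\varepsilon^{-1}V$ gives $\int_0^1|u|^2\dd t\ge(1-\varepsilon)V^\top G_\varepsilon^{-1}V$. Taking expectations and letting $\varepsilon\to0$ proves the lower bound. The upper bound is proved in Appendix~\ref{app:general}.
\end{proof}

\begin{corollary}[\bf Price of slicing]\label{cor:price}
Let $\bar m=\max_t{\rm rank}\,B(t)$. Then
\[
W_2^2(\hrho_0,\hrho_1)\le\En_r(\rho_0,\rho_1)\le\max\{1,\bar m/r\}\,W_2^2(\hrho_0,\hrho_1).
\]
The first inequality is an equality for all endpoint laws if and only if $r\ge\bar m$.
\end{corollary}

\begin{proof}
Every $G\in\mathcal R_r$ satisfies $G\preceq I$. Taking $R_t$ to be $\min\{1,r/\bar m\}$ times the projection onto the range of $C_t^\top$ gives $G=\min\{1,r/\bar m\}I$. This proves both inequalities.

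Suppose that $r<\bar m$, and let $\gamma$ be the time integral of the sum of the $r$ largest eigenvalues of $C_t^\top C_t$. Since $C_t$ has rank $\bar m$ on an interval, $\gamma<n$. Every $G\in\mathcal R_r$ has $\tr G\le\gamma$. For $\hrho_0=\mathcal N(0,I)$ and $\hrho_1=\mathcal N(0,4I)$, Remark~\ref{rem:extreme} gives $W_G^2\ge\tr(G^{-1})\ge n^2/\gamma>n=W_2^2$.
\end{proof}

For example, a chain of $n$ integrators with one input can be steered exactly, one slice at a time and on arbitrarily fine partitions, with energy arbitrarily close to that of optimal transport. The ill-conditioning of the local Gramians thus causes no unavoidable loss.

\section{Conclusion}

We determined the least energy of sliced distribution steering with chosen directions. It exceeds the optimal transport energy by a factor of at most the number of inputs. With uniformly random directions, the factor is exactly two in the plane and is unbounded from dimension eight onward. We do not know the value of $\Er$ for $n\ge3$, or whether it can exceed $nW_2^2$ for $3\le n\le7$. Our near-optimal schemes are planned from a coupling in the full state space and require precise measurements. Finding inexpensive and robust rules that approach these limits remains open.

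\begin{thebibliography}{MSSE20}

\bibitem[BB00]{BB00} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.}, 84:375--393, 2000.

\bibitem[BJGR19]{BJGR19} E. Bernton, P. E. Jacob, M. Gerber, and C. P. Robert. Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B}, 81:235--269, 2019.

\bibitem[Bre91]{Bre91} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem[Brz73]{Brz73} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem[CGP17]{CGP17} Y. Chen, T. T. Georgiou, and M. Pavon. Optimal transport over a linear dynamical system. \emph{IEEE Trans. Automat. Control}, 62:2137--2152, 2017.

\bibitem[CS25]{CS25} G. Cozzi and F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. \emph{SIAM J. Imaging Sci.}, 18:1--19, 2025.

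\bibitem[CS26]{CS26} B. Choi and G. Seo. Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.

\bibitem[DKR+23]{DKR23} F. Draxler, L. K\"uhmichel, A. Rousselot, J. M\"uller, C. Schn\"orr, and U. K\"othe. On the convergence rate of Gaussianization with random rotations. In \emph{ICML}, 2023.

\bibitem[ID26]{ID26} K. Ito and A. Dong. Distribution steering via sliced optimal transport control. arXiv:2608.12828, 2026.

\bibitem[JSMG25]{JSMG25} P. Jawanpuria, D. Shi, B. Mishra, and J. Gao. A Riemannian approach to ground metric learning for optimal transport. In \emph{ICASSP}, 2025.

\bibitem[KMR21]{KMR21} F. Koehler, V. Mehta, and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. In \emph{ICML}, 2021.

\bibitem[Kol57]{Kol57} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.

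\bibitem[LMW23]{LMW23} S. Li, C. Moosm\"uller, and Y. Wang. Measure transfer via stochastic slicing and matching. arXiv:2307.05705.

\bibitem[LV95]{LV95} P.-L. Lions and C. Villani. R\'egularit\'e optimale de racines carr\'ees. \emph{C. R. Acad. Sci. Paris S\'er. I}, 321:1537--1541, 1995.

\bibitem[MSSE20]{MSSE20} C. Meng, Y. Song, J. Song, and S. Ermon. Gaussianization flows. In \emph{AISTATS}, 2020.

\bibitem[PC19]{PC19} F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. In \emph{ICML}, 2019.

\bibitem[PKD07]{PKD07} F. Piti\'e, A. C. Kokaram, and R. Dahyot. Automated colour grading using colour distribution transfer. \emph{Comput. Vis. Image Underst.}, 107:123--137, 2007.

\bibitem[PS25]{PS25} S. Park and D. Slep\v cev. Geometry and analytic properties of the sliced Wasserstein space. \emph{J. Funct. Anal.}, 2025.

\bibitem[RZ23]{RZ23} D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Rev.}, 65:735--773, 2023.

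\bibitem[TBN26]{TBN26} G. Thurin, C. Boyer, and K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. In \emph{COLT}, 2026.

\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:single}}

\subsection{An exact rearrangement}

\begin{lemma}\label{lem:exact}
Let $\nu,\nu'$ be probability measures on $Q=[-1,1]^n$, with $\nu$ atomless. Then $\nu$ is carried to $\nu'$ by $3n+2$ maps with one slice each, and all intermediate laws are carried by $Q$. The sequence of directions does not depend on the laws and takes values in $\{e_1,\dots,e_n,\one/\sqrt n\}$.
\end{lemma}

\begin{proof}
For $s\in[-1,1]$, let $\epsilon_1(s),\epsilon_2(s),\dots$ be the binary digits of $(s+1)/4$, in the expansion that does not end in ones. The functions
\[
\varphi_l(s)=\sum_{j\ge1}\epsilon_j(s)\,4^{-n(j-1)-l},\qquad 1\le l\le n,
\]
are strictly increasing, so they have nondecreasing left inverses. Apply $\varphi_l$ to coordinate $l$, and then apply the matrix $I+\one\one^\top$. The latter is the slice map along $\one/\sqrt n$ with profile $(n+1)s$. These $n+1$ maps compose to
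\[
H_l(z)=\varphi_l(z_l)+\sum_{i=1}^n\varphi_i(z_i)\in[0,2/3],
\]
and $n+1$ slice maps undo $H$.

Each $H_l(z)$ is a sum of the interleaved digits of $z$, in which the $p$th digit has weight $4^{-p}$ or $2\cdot4^{-p}$. Suppose that $z$ and $z'$ first differ at position $p$, where $z$ has the digit one. Then, for every $l$,
\[
H_l(z)-H_l(z')\ge4^{-p}-2\sum_{p'>p}4^{-p'}>0 .
\]
Thus the $H_l$ are injective and all induce the same order on $Q$.

Let $Z\sim\nu$ and $Z'\sim\nu'$, and let $F_l$ and $\widetilde F_l$ be the distribution functions of $H_l(Z)$ and $H_l(Z')$. The variable $U=F_l(H_l(Z))$ is uniform and does not depend on $l$. Applying the profile $\widetilde F_l^{-1}\circ F_l$ in each coordinate turns $H(Z)$ into $(\widetilde F_l^{-1}(U))_l$, whose joint distribution function is $\min_l\widetilde F_l(y_l)$. This is also the distribution function of $H(Z')$, because the events $\{H_l(Z')\le y_l\}$ are nested. Undoing $H$ gives $\nu'$.
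\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

The function $q_\eta(s)=q(s)+\eta n^{-1/2}\tanh s$ is strictly increasing. Let $\nu_0,\nu_1$ be the laws of $q_\eta(X),q_\eta(Y)$. Then $\nu_0$ is atomless, and $n$ slice maps carry $\hrho_0$ to $\nu_0$. Using the nondecreasing left inverse of $q_\eta$, another $n$ slice maps carry $\nu_1$ to $\hrho_1$. These $2n$ maps have total length at most $e(q)+2\sqrt n\,\eta$.

For $0<\eta'\le\eta/2$, let $\nu_0'$ spread the mass $p_i$ uniformly on $\Ball(z_i,\eta')$. Define $\nu_1'$ in the same way from the $z_i'$. Consider one order-preserving step, with starting points $y_i$ and displacements $d_i$. Set $\tau_l(s)=s+\theta_l^\top d_i$ when $|s-\theta_l^\top y_i|\le\eta'$. For small $\eta'$, any two of these intervals either have the same shift, or are disjoint and keep their order. Hence $\tau_l$ is well defined and extends to a nondecreasing function on $\R$. The resulting slice map translates each ball by $d_i$. In this way, $K$ slice maps carry $\nu_0'$ to $\nu_1'$.

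It remains to carry $\nu_0$ to $\nu_0'$ and $\nu_1'$ to $\nu_1$. The two cases are alike, so consider the first. For small $\eta$, both laws give mass $\mathbb P(q(X)=a)$ to $\Ball(a,\eta)$, for each value $a$ of $q(X)$. Choose a rotation $O$ such that each rotated direction $\theta$ of Lemma~\ref{lem:exact} separates these finitely many values. Apply that lemma, after scaling and normalization, in each cube $a+\eta OQ$.

Each profile can be taken to map the interval $\theta^\top a+[-\eta\sqrt n,\eta\sqrt n]$ into itself. These intervals are disjoint for small $\eta$. The profiles of the different cubes, extended by the identity, therefore form a single nondecreasing function. Thus $3n+2$ slice maps treat all cubes at once, and each has length at most $2\eta\sqrt n$.\qed

\section{Proofs in Section~\ref{sec:random}}

\subsection{Proof of Lemma~\ref{lem:fourier}}\label{app:fourier}

The total variation of $\lambda$ is bounded, so its Fourier transform $\hat\lambda$ is bounded. For $R\ge1/\delta$, the function $\lambda*k_{1/R}$ has $L^1$ norm $O(1)$ and supremum $O((R\delta)^n)$. Since $\hat k\ge\cos1$ on the unit ball, Plancherel's theorem gives
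\[
\int_{|\xi|\le R}|\hat\lambda(\xi)|^2\dd\xi\lesssim(R\delta)^n .
\]
Let $\mathcal A(s)=\int|\widehat{\lambda_\theta}(s)|^2\sigma({\rm d}\theta)$. Since $|\widehat{\lambda_\theta}(s)|\le|\hat\lambda(s\theta)|$, polar coordinates give $\int_0^R\mathcal A(s)s^{n-1}\dd s\lesssim(R\delta)^n$. Together with $\mathcal A\lesssim1$, this yields
\[
\int_0^{1/\delta}(1+s^4)\mathcal A(s)\dd s\lesssim1,
\qquad
\int_R^{2R}\mathcal A(s)\dd s\lesssim\delta^nR\quad(R\ge1/\delta).
\]
The sums below run over $R=2^i/\delta$, $i\ge0$. From $|\hat\kappa(\delta's)|\lesssim\min\{1,(\delta s)^{-3}\}$, the first quantity in the lemma is at most a constant times
\[
1+\sum_RR^4(\delta R)^{-6}\delta^nR\lesssim1+\delta^{n-5}\lesssim1 .
\]
Since $\kappa$ is even, $|\hat\kappa(\ell s)-\hat\kappa(\delta's)|\lesssim\min\{\delta^2s^2,1,(\ell s)^{-1}\}$. The second quantity is therefore at most a constant times
\[
\delta^4+\sum_R\min\{1,(\ell R)^{-2}\}\,\delta^nR\lesssim\delta^4+\delta^n/\ell\lesssim\delta^4 ,
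\]
where the last step uses $n\ge8$.\qed

\subsection{The upper bound in the plane}\label{app:plane}

Let $f(t,\theta,s)$ be bounded, Borel, and uniformly Lipschitz in $s$. Consider the flow and the cost
\begin{equation}\label{eq:avg}
\dot x=\int f(t,\theta,\theta^\top x)\,\theta\,\sigma({\rm d}\theta),
\qquad
\E\int_0^1\!\!\int f(t,\theta,\theta^\top x(t))^2\,\sigma({\rm d}\theta)\dd t .
\end{equation}
For large $N$, the profiles $s+\int_{t_k}^{t_{k+1}}f(t,\theta_k,s)\dd t$ are increasing and define a randomized scheme. Each increment is an Euler step for \eqref{eq:avg} plus a martingale difference of size $O(1/N)$. Gronwall's inequality gives a mean squared error $O(1/N)$, uniformly in the initial point, as in \cite[Section~4]{ID26}. Hence the terminal laws converge to that of the flow. By Jensen's inequality, the upper limit of the energy is at most the cost in \eqref{eq:avg}. It suffices to find $f$ whose flow ends arbitrarily close to $\rho_1$, at a cost arbitrarily close to $2W_2^2$.

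The optimal map from $\rho_0$ to $\rho_1$ is the gradient of a convex function \cite{Bre91}. The Yosida approximations of its subdifferential are Lipschitz and monotone. They converge to the gradient wherever it exists and are bounded there by its norm \cite[Proposition~2.6]{Brz73}. Adding $\varepsilon\,{\rm Id}$, with $0<\varepsilon<1$ small, we obtain a Lipschitz map $T$ that is arbitrarily close to the optimal map in $L^2(\rho_0)$ and satisfies
\[
(T(x)-T(y))^\top(x-y)\ge\varepsilon|x-y|^2 .
\]
Fix also $R\ge1$, and let $\delta\to0$ be a new parameter. Let $a_i$ be the $O(\delta^{-2})$ points of $\delta\mathbb Z^2\cap\Ball(0,R)$.

\emph{Forming clusters.} Take $\psi\in C_c^\infty(\R^2)$ equal to one on $\Ball(0,R+1)$, and set
\[
U(x)=\psi(x)\Big(\frac\delta{2\pi}\Big)^2\Big(\cos\frac{2\pi x_1}\delta+\cos\frac{2\pi x_2}\delta\Big).
\]
Fourier inversion in polar coordinates gives $\nabla U(x)=\int g(\theta,\theta^\top x)\,\theta\,\sigma({\rm d}\theta)$, where
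\[
g(\theta,s)={\rm Re}\,\frac1{2\pi}\int_0^\infty{\rm i}\,\omega^2\,\hat U(\omega\theta)\,e^{{\rm i}\omega s}\dd\omega .
\]
This function is bounded and Lipschitz in $s$. The transform $\hat U$ is a sum of four translates of a constant multiple of $\delta^2\hat\psi$, centered at $2\pi e/\delta$ for $e\in\{\pm e_1,\pm e_2\}$. We have
\[
3\,|\omega\theta-2\pi e/\delta|\ge|\omega-2\pi/\delta|+2\pi|\theta-e|/\delta .
\]
The rapid decay of $\hat\psi$ therefore bounds $\sup_s|g(\theta,s)|$ by a constant times $\sum_e(1+|\theta-e|/\delta)^{-2}$. Consequently,
\[
\int\sup_s g(\theta,s)^2\,\sigma({\rm d}\theta)=O(\delta).
\]

On $[0,\varepsilon]$, use $f=7\varepsilon^{-1}\log(1/\delta)\,g$. The cost is $O(\delta\log^2(1/\delta))$, and every particle moves by $O(\delta\log(1/\delta))$. Where $\psi=1$, the flow of $\nabla U$ multiplies $\tan(\pi x_l/\delta)$ by $e^{-t}$. Call a particle regular if its nearest lattice point is some $a_i$ and initially $|\tan(\pi x_l/\delta)|\le1/\delta$ for $l=1,2$. At time $\varepsilon$, it lies in $\Ball(a_i,\delta^7)$. Since $\rho_0$ has a density, the other particles have mass at most $\rho_0(|x|\ge R)+o(1)$.

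\emph{Moving clusters.} On $[\varepsilon,1]$, let $z_i(t)$ move at constant velocity from $a_i$ to $T(a_i)$. Monotonicity gives $|z_i(t)-z_j(t)|\ge\varepsilon\delta$. Let $\Omega_t$ be the set of directions with $|\theta^\top(z_i(t)-z_j(t))|\ge3\delta^7$ for all $i\ne j$. Each of the $O(\delta^{-4})$ pairs excludes measure $O(\delta^6)$, so
\[
\Lambda_t=\int_{\Omega_t}\theta\theta^\top\sigma({\rm d}\theta)=\tfrac12I+O(\delta^2).
\]
For $\theta\in\Omega_t$, set $f(t,\theta,s)=\theta^\top\Lambda_t^{-1}\dot z_i$ when $|s-\theta^\top z_i(t)|\le\delta^7$. Interpolate linearly between these intervals, and extend by constants. For $\theta\notin\Omega_t$, set $f=0$.

The flow \eqref{eq:avg} translates each ball $\Ball(z_i(t),\delta^7)$ with velocity $\dot z_i$, at a cost rate $\dot z_i^\top\Lambda_t^{-1}\dot z_i$ per unit mass. The regular particles thus end within $O(\delta)$ of $T(x(0))$, at a total cost of at most
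\[
\frac{2}{1-\varepsilon}\|T-{\rm Id}\|_{L^2(\rho_0)}^2+o(1).
\]
On $[\varepsilon,1]$ we have $|f|\le c_1R$ for small $\delta$, with $c_1$ depending only on $T$ and $\varepsilon$. The other particles therefore contribute at most $c_2\int_{|x|\ge R}|x|^2\dd\rho_0+o(1)$ to the cost and to $\E|x(1)-T(x(0))|^2$, with $c_2$ independent of $R$. Let $\delta\to0$, then $R\to\infty$, and finally let $\varepsilon\to0$ with $T$ tending to the optimal map.\qed

\section{Proofs in Section~\ref{sec:general}}\label{app:general}

We prove the upper bound in Theorem~\ref{thm:general}. Fix $G\in\mathcal R_r$ and $\varepsilon\in(0,1)$. The main difficulty is that a monotone profile cannot exchange two projected particles, while an arbitrary change of direction is expensive for an underactuated system. We obtain the necessary changes of direction by modulating the input within each sampling interval.

\subsection{Choice of input directions}

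We claim that there are a finite disjoint union $\mathcal I\subset(0,1)$ of closed intervals and a matrix $P(t)\in\R^{m\times r}$, affine on each interval, such that
\[
\|P(t)\|\le1,\qquad
\widetilde G=\int_{\mathcal I}C_tP(t)P(t)^\top C_t^\top\dd t\succeq(1-\varepsilon)G,
\]
and the first column $\beta(t)$ of $C_tP(t)$ satisfies $\beta(t)\wedge\dot\beta(t)\ne0$ on $\mathcal I$.

Let $R_t$ represent $G$, and replace it by its averages on a fine partition. Each average is a convex combination of orthogonal projections of rank at most $r$, because the polytope $\{\lambda\in[0,1]^m:\sum_l\lambda_l\le r\}$ has vertices in $\{0,1\}^m$. Subdivide each interval in the corresponding proportions, and write each projection as $PP^\top$. By uniform continuity of $C_t$, the Gramian changes arbitrarily little. Multiply $P$ by a number slightly below one, to leave room for a perturbation.

There is a function $\beta=C_t(w_0+tw_1)$ for which $\beta\wedge\dot\beta$ does not vanish identically. Otherwise,
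\[
C_tw\wedge(\dot C_tw+C_tw_1)=0\qquad\text{for all }t,w,w_1 .
\]
This forces ${\rm rank}\,C_t\le1$ and $C_tw\wedge\dot C_tw=0$. On an interval where some $C_tw$ is nonzero, the range of $C_t$ would then be a fixed line. This contradicts the positive definiteness of the local Gramian, since $n\ge2$.

The pairs $(w_0,w_1)$ with $\beta\wedge\dot\beta\equiv0$ therefore lie in a proper algebraic set. On each interval, perturb the first column of $P$ to an affine function outside this set. The analytic function $\beta\wedge\dot\beta$ then has finitely many zeros. Deleting small neighborhoods of these zeros and of the endpoints proves the claim.

\subsection{Reference trajectories}

Reserve $4n+2$ short intervals before $\mathcal I$ and $4n+2$ after it, for the first and third groups of maps in Lemma~\ref{lem:reduction}. All remaining time outside $\mathcal I$ is filled with short identity steps. Let $\Lambda$ bound the norms of the inverse Gramians of the reserved intervals. Take a coupling that is optimal for $W_G$. Choose $q$ and then $\eta$ so that
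\begin{equation}\label{eq:budget}
\Lambda\,(e(q)+c_n\eta)^2\le\varepsilon,
\qquad
\sum_ip_i(b_i-a_i)^\top\widetilde G^{-1}(b_i-a_i)\le\frac{W_G^2}{1-\varepsilon}+\varepsilon .
\end{equation}
The first inequality bounds the energy on the reserved intervals.

For starting points $z_i\in\Ball(a_i,\eta/4)$, define
\[
f_i(t)=P(t)^\top C_t^\top\widetilde G^{-1}(b_i-a_i),
\qquad
\zeta_i(t)=z_i+\int_{\mathcal I\cap[0,t]}C_sP(s)f_i(s)\dd s .
\]
Then $\zeta_i(1)\in\Ball(b_i,\eta/4)$ and $\int_{\mathcal I}|f_i|^2\dd t=(b_i-a_i)^\top\widetilde G^{-1}(b_i-a_i)$.

For almost every choice of starting points, each difference $\Delta=\zeta_i-\zeta_j$, $i\ne j$, satisfies
\begin{align}
&\beta^\top\Delta\ne0\quad\text{almost everywhere on }\mathcal I,\label{eq:gen1}\\
&(\beta^\top\Delta,\dot\beta^\top\Delta)\ne(0,0)\quad\text{everywhere on }\mathcal I.\label{eq:gen2}
\end{align}
Indeed, $\Delta(t)$ is $\xi=z_i-z_j$ plus a smooth function that does not depend on the starting points. For each $t$, the equation $\beta^\top\Delta=0$ defines a hyperplane of values of $\xi$, so \eqref{eq:gen1} follows from Fubini's theorem. Since $\beta$ and $\dot\beta$ are independent, the pairs $(t,\xi)$ that violate \eqref{eq:gen2} form a smooth manifold of dimension $n-1$. Its projection to the $\xi$ space is null. Fix such starting points. By compactness, there is $\gamma>0$ with $\max\{|\beta^\top\Delta|,|\dot\beta^\top\Delta|\}\ge3\gamma$ on $\mathcal I$ for all pairs.

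\subsection{Order-preserving discretization}

Divide each component of $\mathcal I$ into $N$ equal intervals. On one such interval $[t,t+h]$, define
\[
D(\alpha)=\int_t^{t+h}\Big(1+\alpha\,\phi\Big(\frac{s-t}h\Big)\Big)C_sP(s)\dd s,
\qquad \phi(s)=12s-6 .
\]
We displace the $i$th point by $D(\alpha)f_i(t)$. The parameter $\alpha\in[-\bar\alpha,\bar\alpha]$ is common to all points, and $\bar\alpha$ will not depend on $N$. Note that $\int_0^1\phi=0$, $\int_0^1s\phi(s)\dd s=1$ and $\int_0^1\phi^2=12$.

We have $D(\alpha)=hC_tP(t)+O((1+\bar\alpha)h^2)$. Whatever parameters are chosen, the points therefore stay within $O(1/N)$ of the $\zeta_i$, and for large $N$ they end in $\Ball(b_i,\eta/2)$. The first column of $D(\alpha)$ is the affine function
\[
d(\alpha)=\big(h\beta(t)+O(h^2)\big)+\alpha\big(h^2\dot\beta(t)+O(h^3)\big).
\]
There is $K_1$, independent of $\bar\alpha$, such that $|d(\alpha)|$ and all $|D(\alpha)(f_i(t)-f_j(t))|$ are at most $K_1h$ once $N$ is large in terms of $\bar\alpha$.

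There is also $c_1=c_1(r,M)>0$ such that any $M^2$ vectors $v$ in an $r$-dimensional space admit an orthonormal basis with $|\theta_l^\top v|\ge c_1|v|$ for all $l$ and all $v$. This follows by taking a random basis and using a union bound. Set $K_2=K_1^2/c_1$ and $\bar\alpha=M^2K_2/\gamma$.

Let $\Delta_{ij}$ be the current differences of the points. We claim that the step is order-preserving if
\begin{equation}\label{eq:safe}
|d(\alpha)^\top\Delta_{ij}|>K_2h^2\qquad\text{for all }i\ne j .
\end{equation}
Take an $r$-dimensional subspace containing the range of $D(\alpha)$. By \eqref{eq:safe}, the projection of $\Delta_{ij}$ on it has norm greater than $K_1h/c_1$. The subspace thus has an orthonormal basis with $|\theta_l^\top\Delta_{ij}|>K_1h$ for all $l$ and $i\ne j$. The relative displacements are at most $K_1h$, so no sign changes.

For large $N$, some $\alpha\in[-\bar\alpha,\bar\alpha]$ satisfies \eqref{eq:safe}. A pair with $|\beta(t)^\top\Delta_{ij}|\ge2\gamma$ satisfies it for all such $\alpha$. For any other pair, $|\dot\beta(t)^\top\Delta_{ij}|\ge2\gamma$, so the affine function $d(\alpha)^\top\Delta_{ij}$ has slope at least $\gamma h^2$ in absolute value. This pair excludes an interval of length at most $2K_2/\gamma$. All pairs together exclude length less than $2\bar\alpha$.

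Choose $\alpha=0$ whenever it satisfies \eqref{eq:safe}, and any admissible value otherwise. If $\alpha=0$ fails, then $|\beta^\top(\zeta_i-\zeta_j)|=O(1/N)$ throughout $[t,t+h]$ for some pair. By \eqref{eq:gen1}, the total length of these intervals tends to zero as $N\to\infty$.

The displacement $D(\alpha)f_i(t)$ is produced by the input $(1+\alpha\phi)P(s)f_i(t)$. The input \eqref{eq:input} has least energy, so it spends at most $h(1+12\alpha^2)|f_i(t)|^2$ per unit mass. The total energy on $\mathcal I$ is therefore at most $\sum_ip_i\int_{\mathcal I}|f_i|^2\dd t+o(1)$. By Lemma~\ref{lem:reduction} and \eqref{eq:budget}, we obtain an exact $r$-sliced scheme, with mesh as small as desired, whose energy is at most $W_G^2/(1-\varepsilon)+3\varepsilon$. Letting $\varepsilon\to0$ completes the proof of Theorem~\ref{thm:general}.\qed

\end{document}
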